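# Entrainment margins for periodically forced Lurye systems with slope-restricted nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Altshuller multiplier guarantees that a Lurye system is entrained by every input of a given period. We ask when such a multiplier is necessary, and how large the slope of the nonlinearity may be. For any stable, strictly proper, rational scalar plant, the multiplier margin is exact once finitely many copies of the plant may be coupled through the gradient of a convex function. Beyond that margin, a multivariable saturation and a sine wave produce two distinct periodic responses. For a second-order oscillator whose range of natural frequencies contains no multiple of half the forcing frequency, we determine the damping needed for entrainment to within an absolute factor, for scalar and vector nonlinearities alike. It is a maximum over rational numbers. For plants with $n$ modes, damping of order $\zeta\to0$ and almost every choice of modal frequencies, the margin is $\zeta^{(n+1)/(n+2)+o(1)}$ if the nonlinearity has dimension at least $2n+2$. Entrainment at all periods is lost much earlier, at slopes of order $\zeta$. For the same plants with scalar nonlinearities, the margin is $\zeta^{2/3+o(1)}$ when $n\le2$, and exceeds the multiplier margin by a power of $1/\zeta$ whenever $n\ge2$.

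## I. Introduction

The O'Shea-Zames-Falb (OZF) multipliers [20] establish finite gain for Lurye systems with slope-restricted nonlinearities. They do not establish finite incremental gain [13], and a loop which they certify may have several responses to one sine wave [6]. Heath, Das and Carrasco [8] report simulations in which such a loop has subharmonic or apparently chaotic responses. As a remedy they return to the multipliers of Altshuller [2]. These apply at a specified period $T$ and guarantee *entrainment*: all solutions converge to a single solution of period $T$. It is shown in [8] that the multipliers have phase limitations at rational multiples of the forcing frequency, and that they cannot improve on the circle criterion at all periods simultaneously.

This leaves two questions.

- If there is no multiplier, does entrainment actually fail?
- How much is gained by knowing the period of the excitation?

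The first has a complete answer, up to the boundary value of the slope, if copies of the plant may be coupled through a multivariable nonlinearity. The largest slope certified by the Altshuller multipliers is then the true entrainment margin (Theorem 1). It suffices to test saturations and sine waves.

The closest earlier result is that of Kharitenko and Scherer [11]. They prove, with the same lifting, that the discrete-time OZF test is exact for a uniform bound on the $\ell_2$ gain. We follow them and [21] in using duality. Here time is continuous, and we must produce exact persistent solutions with a time-invariant nonlinearity and a prescribed forcing period.

The answer to the second question is arithmetic. Consider first a damped oscillator whose stiffness lies between $\alpha^2$ and $\beta^2$. The circle criterion asks for damping $c>\beta-\alpha$; see [1] for global results on forced Newtonian systems. For a given period, Lazer and McKenna [15] and Ortega [18] give conditions for a unique, locally stable periodic solution. Suppose $(\alpha,\beta)$ contains no multiple of $\pi/T$. We show that the damping needed for *global* attraction, for all such restoring forces and all inputs of period $T$, is within an absolute factor of

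$$\max\left\{\frac{\min(\omega-\alpha,\beta-\omega)}{b}\ :\ \omega=\frac ab\,\frac{2\pi}T\in(\alpha,\beta),\ a,b\in\mathbb Z^+\right\}.$$

This is Theorem 3. It involves no small parameter.

We then consider plants with $n$ lightly damped modes at almost every choice of frequencies (Theorem 4). With two modes there are three distinct scales. The circle criterion certifies slopes of order $\zeta$, the best Altshuller multipliers certify $\zeta^{3/4+o(1)}$, and the true scalar margin is $\zeta^{2/3+o(1)}$. Kharitenko [10] recently showed by example that the discrete-time OZF test is conservative for scalar nonlinearities. For entrainment we prove that the gap is generic and unbounded for every $n\ge2$, and find its exponent for $n=2$. For $n\ge3$ we obtain only upper and lower bounds on the scalar exponent.

## II. Preliminaries

### A. Lurye systems and entrainment

Let $G(s)=C(sI-A)^{-1}B$ be a real single-input single-output plant, with a minimal realization and $A$ Hurwitz. For $d\ge1$ consider

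$$\dot x=(A\otimes I_d)x-(B\otimes I_d)y,\qquad u=(C\otimes I_d)x+r,\qquad y=\phi(u).\tag{1}$$

A periodic signal added at the plant input can be absorbed in $r$. We write $\Omega=2\pi/T$.

**Definition 1.** Let $\Phi_k^d$ be the class of $k$-Lipschitz maps $\phi:\mathbb R^d\to\mathbb R^d$ that are gradients of convex functions and satisfy $\phi(0)=0$. A **saturation** is a map $\phi(u)=\Pi_{\mathcal K}(ku)$, where $\Pi_{\mathcal K}$ is Euclidean projection onto a compact convex set containing $0$.

The class $\Phi^1_k$ consists of the usual nonlinearities with slope in $[0,k]$. A saturation belongs to $\Phi_k^d$, since it is the gradient of $\max_{y\in\mathcal K}(\langle u,y\rangle-|y|^2/2k)$.

**Definition 2.** System (1) is **entrained** by a $T$-periodic input if it has a $T$-periodic solution $x^*$ and $x(t)-x^*(t)\to0$ for every solution $x$. The **entrainment margin** $k_d(T)$ is the supremum of those $k$ for which this holds for all $\phi\in\Phi^d_k$ and all continuous $T$-periodic $r$. A **subharmonic of order** $N\ge2$ is a solution that has period $NT$, but not $nT$ for any integer $0<n<N$.

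Extending $\phi$ by zero shows that $k_{d+1}(T)\le k_d(T)$.

### B. Multiplier theory

**Definition 3 ([2], [8]).** The class $\mathcal A_T$ of **Altshuller multipliers** consists of the functions

$$M(j\omega)=h_0+\sum_{n\ne0}h_n(1-e^{-j\omega nT}),\qquad h_0>0,\quad h_n\ge0,\quad \sum h_n<\infty.$$

We call $M$ **suitable** for $1/k+G$ if $\inf_\omega\operatorname{Re}\{M(j\omega)(1/k+G(j\omega))\}>0$. The **multiplier margin** $k_{\mathcal A}(T)$ is the supremum of those $k$ for which there is a suitable $M\in\mathcal A_T$.

This differs from the class in [8] only by positive scaling. Since $\operatorname{Re}M>0$, a multiplier remains suitable when $k$ is reduced. The following is essentially in [2], [8]. We include a proof to cover our multivariable setting.

**Lemma 1.** *If some $M\in\mathcal A_T$ is suitable for $1/k+G$, then (1) is entrained for every $d$, every $\phi\in\Phi^d_k$ and every continuous $T$-periodic $r$. Hence $k_{\mathcal A}(T)\le k_d(T)$.*

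*Proof.* Write $\phi(u)=\frac k2(u+\psi(u))$, where $\psi$ is $1$-Lipschitz, and put $H=kG/2$. For $\omega\in\Omega\mathbb Z$ we have $M=h_0$, so $|H|<|1+H|$. Also $H\to0$ at infinity. Thus $u\mapsto(1+H)^{-1}(r-H\psi(u))$ is a contraction on square-integrable $T$-periodic signals. Its fixed point $u^*$ gives a periodic solution.

Now let $u,y$ denote deviations from this solution. Then $y=\nabla F(t,u)$, where $F$ is $T$-periodic, convex in $u$ with $k$-Lipschitz gradient, and $F\ge F(t,0)=0$. Put $v=u-y/k$ and $E=F(t,u)-|y|^2/2k$. The standard inequality [17, Thm. 2.1.5]

$$F(t,u')\ge F(t,u)+\langle y,u'-u\rangle+|y'-y|^2/2k$$

gives $\langle y,v\rangle\ge0$ and $\langle y(t),v(t)-v(t-nT)\rangle\ge E(t)-E(t-nT)$. Hence $\int\langle y,Mv\rangle\,dt\ge0$ for all $u\in\mathcal L_2$. The same holds with $\tau F$ in place of $F$, for $0\le\tau\le1$.

By the integral quadratic constraint theorem [16, Thm. 1], this and suitability imply that the deviation loop is $\mathcal L_2$ stable. An initial state acts as an $\mathcal L_2$ input. So $y\in\mathcal L_2$, and the state deviation tends to zero. ∎

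### C. Diophantine approximation

Let $\|\cdot\|$ denote distance to the nearest integer vector. We call $\theta\in(0,\infty)^n$ **typical** if for each $\varepsilon>0$ there is a $c_\varepsilon>0$ such that

$$\|l\cdot\theta\|\ge c_\varepsilon\prod_i(1+|l_i|)^{-1-\varepsilon},\tag{D1}$$

$$|l\cdot\theta|\ge c_\varepsilon\prod_{i\ne m}(1+|l_i|)^{-1-\varepsilon},\tag{D2}$$

$$\|N\theta\|\ge c_\varepsilon N^{-1/n-\varepsilon},\tag{D3}$$

for all $l\in\mathbb Z^n\setminus\{0\}$, all $1\le m\le n$ and all $N\in\mathbb Z^+$. Almost every $\theta$ is typical. Indeed (D1) and (D3) follow from the Borel–Cantelli lemma, and (D2) follows from (D1) for the vector $(\theta_i/\theta_m)_{i\ne m}$.

We need a form of the classical transference principle (c.f. [4, Ch. V]).

**Lemma 2.** *Let $\Theta$ be a real $p\times q$ matrix with $\|\Theta^{\mathsf T}l\|\ge c_\varepsilon|l|^{-p/q-\varepsilon}$ for all $l\in\mathbb Z^p\setminus\{0\}$ and all $\varepsilon>0$. Fix $\varepsilon>0$ and put $L=\delta^{-p/q-\varepsilon}$. For small $\delta$, every cube of side $\delta$ in $\mathbb R^p/\mathbb Z^p$ contains a point $\Theta m$ with $m\in\mathbb Z^q\cap[L,2L]^q$.*

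*Proof.* Let $\chi$ be a fixed smooth nonnegative bump, scaled and translated to the cube. Let $w$ be such a bump on $[1,2]^q$. Expand $\chi$ in a Fourier series in $\sum_mw(m/L)\chi(\Theta m)$ and apply Poisson summation in $m$. The term $l=0$ is at least a positive constant times $\delta^pL^q$. For every $J$, the term $l\neq0$ is

$$O\big(\delta^pL^q(1+\delta|l|)^{-J}(1+L\|\Theta^{\mathsf T}l\|)^{-J}\big).$$

By hypothesis, one of $\delta|l|$ and $L\|\Theta^{\mathsf T}l\|$ exceeds a fixed positive power of $1/\delta$. These terms therefore total $o(\delta^pL^q)$, and the sum is positive. ∎

## III. Necessity of the multipliers

### A. Construction of a saturation

Fix $k$ and put $P(\omega)=-(1/k+G(j\omega))$. Given real frequencies $\xi_1,\dots,\xi_p$ and weights $w_i>0$, define

$$W(s)=\sum_iw_i\operatorname{Re}\{(1-e^{-j\xi_is})P(\xi_i)\}.\tag{2}$$

Identify $\mathbb R^{2p+2}$ with $\mathbb C^{p+1}$, so that $\langle v,y\rangle=\operatorname{Re}\sum v_i\bar y_i$.

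**Lemma 3.** *Suppose that for some $R\in\mathbb C$,*

$$W(s)+\operatorname{Re}\{R(1-e^{-j\Omega s})\}\ge0\quad\text{for all }s.\tag{3}$$

*Then there are a saturation in $\Phi_k^{2p+2}$ and a sinusoid $r$ of period $T$ for which (1) has a solution with*

$$y(t)=(\sqrt{w_1}e^{j\xi_1t},\dots,\sqrt{w_p}e^{j\xi_pt},e^{j\Omega t}).$$

*Proof.* Let $v(t)=\operatorname{diag}(P(\xi_1),\dots,P(\xi_p),R)\,y(t)$. The left side of (3) equals $\langle v(t),y(t)-y(t+s)\rangle$. By increasing $\operatorname{Re}R$ we may also assume $\langle v(t),y(t)\rangle\ge0$.

Let $\mathcal K$ be the closed convex hull of $0$ and the curve $y$. Then $v(t)$ is an outward normal to $\mathcal K$ at $y(t)$. So $u=v+y/k$ satisfies $\Pi_{\mathcal K}(ku)=y$. In steady state the required input is

$$r=u+Gy=(0,\dots,0,(R-P(\Omega))e^{j\Omega t}).\qquad∎$$

Projection onto the convex hull of a cycle is used for the heavy-ball method in [7]. The last coordinate above serves as a clock, and allows the nonlinearity to be time-invariant.

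**Remark 1.** Let $W$ be any smooth function of period $NT$, $N\ge1$, with $W(0)=0$ and $W(nT)>0$ for $0<n<N$. Then (3) holds with $\operatorname{Im}R=W'(0)/\Omega$ and all large $\operatorname{Re}R$. This is because $W(s)-\operatorname{Im}R\,\sin\Omega s$ is bounded below by a constant times $-\operatorname{dist}(s,T\mathbb Z)^2$.

### B. Exactness

**Theorem 1.** *For every plant as in Section II-A and every $T>0$,*

$$\inf_{d\ge1}k_d(T)=k_{\mathcal A}(T).$$

*More precisely, let $k>k_{\mathcal A}(T)$. For some $d$ there are a saturation in $\Phi^d_k$ and a sinusoid of period $T$ for which (1) has two distinct periodic solutions. If $1/k+\operatorname{Re}G(j\omega)\ge0$ for all $\omega\in\Omega\mathbb Z$, they may be taken to be subharmonics.*

*Proof.* By Lemma 1 it suffices to construct the solutions.

Suppose first that $\operatorname{Re}P(\xi)>0$ for some $\xi\in\Omega\mathbb Z$. Repeat the proof of Lemma 3 with both curves $y_\pm=(\pm e^{j\xi t},e^{j\Omega t})$ included in $\mathcal K$. We need (3) for the two $T$-periodic functions $\operatorname{Re}\{(1\mp e^{-j\xi s})P(\xi)\}$. The first vanishes at $0$ and the second is positive there, so one $R$ serves for both. Then $y_+$ and $y_-$ are responses to the same input.

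Assume from now on that $\operatorname{Re}P\le0$ on $\Omega\mathbb Z$. Choose $k_0\in(k_{\mathcal A}(T),k)$ and put $\delta=1/k_0-1/k$ and $P_0=P-\delta$.

*Step 1: duality.* Let $X$ be the closure in $\mathbb C^2$ of the curve $(1/(\omega+j),e^{-j\omega T})$, and let $z$ be its second coordinate. This compact set is a copy of $\mathbb R$ together with a circle at infinity. The function $P_0$ extends continuously, with value $-1/k_0$ on the circle. Put

$$f_0=\operatorname{Re}P_0,\qquad f_n=\operatorname{Re}\{(1-z^n)P_0\}\quad(n\ne0).$$

No finite nonnegative combination of these functions is negative throughout $X$. Otherwise, adding a small multiple of $f_0$ would give a multiplier suitable for $1/k_0+G$. By Hahn–Banach separation there is a probability measure $\mu$ on $X$ with

$$\int f_n\,d\mu\ge0\quad\text{for all }n\in\mathbb Z.\tag{4}$$

On the circle $f_n\le0$ and $f_0<0$. We may therefore discard the circle and renormalize, so that $\mu$ is a probability measure on $\mathbb R$.

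Put $c_n=\int\cos(\xi nT)\,d\mu(\xi)$. Since $f_0<0$ on $\Omega\mathbb Z$, we have $c_1<1$.

*Step 2: rational frequencies.* We find $N\ge2$ and summable nonnegative weights on $\Lambda_N=(\Omega/N)\mathbb Z$ whose sum (2) satisfies

$$W(nT)>0\quad\text{for }n\not\equiv0\pmod N.\tag{5}$$

If $c_N=1$ for some $N\ge1$, take the least such $N$. Then $\mu$ is supported on $\Lambda_N$. With its atoms as weights, (4) gives $W(nT)\ge\delta(1-c_n)>0$ for $0<n<N$.

Otherwise $c_n<1$ for all $n\ne0$. Let $\rho=\chi*\chi$, where $\chi$ is smooth, even, nonnegative, supported in $(-\frac14,\frac14)$ and has $\int\chi^2=1$. Then $\hat\rho\ge0$ and $\rho(0)=1$, and $0\le\rho(t)\le1-ct^2$ on $[-\frac12,\frac12]$ for some $c>0$.

For $\omega\in\Lambda_N$ put $p(\xi,\omega)=\hat\rho(NT(\omega-\xi))$. With $\rho_n=\rho(n/N)$, Poisson summation gives

$$\sum_{\omega\in\Lambda_N}p(\xi,\omega)e^{-j\omega nT}=\rho_ne^{-j\xi nT}\qquad(|n|\le N/2).$$

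Also $\sum_\omega p(\xi,\omega)(\omega-\xi)^2=O(N^{-2})$, uniformly in $\xi$.

Take the weights $w_\omega=\int p(\xi,\omega)\,d\mu(\xi)$. Let $0<|n|\le N/2$ and put $D_n=1-\rho_nc_n$. Replacing $P(\omega)$ by $P(\xi)$ in $W(nT)$ yields

$$(1-\rho_n)\int f_0\,d\mu+\rho_n\int f_n\,d\mu+\delta D_n\ \ge\ \delta D_n.$$

The function $P$ is Lipschitz, and $\sum_\omega w_\omega|1-e^{-j\omega nT}|^2=2D_n$. By Cauchy–Schwarz the error in this replacement is $O(D_n^{1/2}/N)$. So (5) holds provided $N^2D_n$ always exceeds a certain constant, independent of $n$ and $N$.

Since $N^2D_n\ge cn^2$, this is so for $|n|\ge n_0$, with $n_0$ independent of $N$. For the remaining $n$ we have $D_n\ge1-\max(c_n,0)>0$, and it suffices to take $N$ large.

*Step 3: realization.* Condition (5) amounts to finitely many strict inequalities, so it survives truncation to finitely many frequencies. Remark 1 and Lemma 3 now give a solution of period $NT$. By (5) it is a subharmonic of order $N$. Its translate by $T$ is a second one. ∎

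### C. Phase limitations at resonances

Theorem 1 does not bound the dimension $d$. Integer relations between frequencies give obstructions of known dimension.

**Theorem 2.** *Let $\xi_1,\dots,\xi_p$ be real and not all in $\Omega\mathbb Z$. Suppose $P(\xi_i)$ is nonzero with phase $\delta_i\in(0,\pi)$. If there are positive integers $l_i$ with*

$$\sum l_i\xi_i\in\Omega\mathbb Z\qquad\text{and}\qquad\sum l_i\delta_i<\pi,$$

*then Lemma 3 applies with these frequencies, and $k_{2p+2}(T)\le k$.*

*Proof.* Put $F_\delta(x)=(1-\cos x)\cot\delta-\sin x$. For $\delta,\delta'>0$ with $\delta+\delta'<\pi$ we claim

$$F_\delta(x)+F_{\delta'}(x')\ge F_{\delta+\delta'}(x+x').\tag{6}$$

This is a form of the Neuberg–Pedoe inequality for two triangles. To verify it, put $U=1-e^{-jx}$, $V=e^{jx'}-1$ and $c=\cot(\delta+\delta')$. Twice the difference of the two sides is

$$(\cot\delta-c)|U|^2+(\cot\delta'-c)|V|^2-2\operatorname{Re}\{(c-j)\bar UV\}.$$

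The first two coefficients are positive with product $1+c^2$, so this is nonnegative.

Choose $w_i=l_i/\operatorname{Im}P(\xi_i)$. With $\delta=\sum l_i\delta_i$, repeated use of (6) gives

$$W(s)=\sum l_iF_{\delta_i}(\xi_is)\ge F_\delta\Big(s\sum l_i\xi_i\Big).$$

The right side is smooth, $T$-periodic and zero at $0$. Hence (3) holds by Remark 1. For the solution in Lemma 3, $|y(t+T)-y(t)|$ is a positive constant, so entrainment fails. ∎

**Remark 2.** The case $p=1$ shows that a strict violation of the single-frequency limitation of [8], [21], with $P$ non-real, produces a subharmonic in dimension four. Related two-frequency limitations for OZF multipliers appear in [9].

## IV. Scalar nonlinearities and the forced oscillator

### A. Construction of subharmonics

For unforced discrete-time systems, Seiler and Carrasco [19] construct cycles by interpolating sampled sinusoids. In continuous time the translates $u(t+iT)$ cross, and a scalar nonlinearity must take equal values at each crossing. We deal with this by making the loop linear near the crossings.

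**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\omega=a\Omega/b>0$, with $a,b$ coprime and $b\ge2$. Suppose $-1/G(j\omega)=\kappa+j\eta$ with $0<\kappa<k$. Put $\Delta=\min(\kappa,k-\kappa)$ and $G_\kappa=G/(1+\kappa G)$. If*

$$b|\eta|\le c_0\Delta\qquad\text{and}\qquad b|\eta|\sup_{l\in\mathbb Z\setminus\{0\}}|G_\kappa(j\omega(1+2bl))|\le c_0,\tag{7}$$

*with the supremum finite, then some $\phi\in\Phi_k^1$ and some smooth $T$-periodic $r$ give a subharmonic of order $b$.*

*Proof. Step 1: a trajectory of the plant.* Fix a smooth $2\pi$-periodic function $H(s)=\sum H_le^{jls}\ge0$ of mean one, supported in $[\pi/2,3\pi/2]$ modulo $2\pi$. Then $h(t)=H(2b\omega t)$ is $T$-periodic. Put

$$w=\operatorname{Re}\{j\eta\,h\,e^{j\omega t}\},\qquad u=\operatorname{Re}\{(1+E)e^{j\omega t}\},$$

$$E(t)=-j\eta\sum_{l\ne0}H_l\,G_\kappa(j\omega(1+2bl))\,e^{2jbl\omega t}.$$

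Comparing Fourier coefficients gives $u=-G(\kappa u+w)$. So $u=Cx_0$ for a $bT$-periodic solution $x_0$ of $\dot x=A_\kappa x-Bw$, where $A_\kappa=A-\kappa BC$. For small $c_0$ we have $|E|\le1/(4b)$.

Let $t\in\operatorname{supp}h$ and $0\le i<i'<b$. Put

$$\sigma=2|\sin(\pi a(i-i')/b)|>0,\qquad\psi=\omega t+\pi a(i+i')/b.$$

The distance from $\omega t$ to $(\pi/b)\mathbb Z$ is at least $\pi/(4b)$, so $|\sin\psi|\ge1/(2b)$. Therefore

$$|u(t+iT)-u(t+i'T)|=\sigma\,|\operatorname{Im}\{(1+E)e^{j\psi}\}|\ge\frac{\sigma}{4b},$$

$$|w(t+iT)-w(t+i'T)|\le\sigma|\eta|\max H.$$

For small $c_0$, the $b$ points $(u,w)(t+iT)$ thus have distinct abscissae, and the chords between them have slope at most $\Delta/2$ in modulus. Outside $\operatorname{supp}h$ we have $w=0$.

*Step 2: a family of periodic nonlinearities.* The pair $(A_\kappa,B)$ is controllable. For a vector $v$ in the state space, we can therefore add to $w$ a smooth signal, linear in $v$, that moves the state at time $bT$ by $v$. We take it supported in a fixed compact subinterval of $(0,T)$ on which $h>0$. Call the resulting signals $w_v,x_v,u_v$. Then $x_v(0)=x_0(0)$ and $x_v(bT)=x_0(0)+v$.

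For $|v|\le\varepsilon$, with $\varepsilon$ small, the abscissae remain distinct and the slopes remain below $\Delta$ in modulus. Choose $L>\sup|u_v|$ large. For $t\in[0,T]\cap\operatorname{supp}h$, let $f_v(t,\cdot)$ interpolate linearly the points $(u_v,w_v)(t+iT)$ and $(\pm L,0)$, and vanish outside $[-L,L]$. For other $t\in[0,T]$ let it be zero. Extend it periodically in $t$.

This function is jointly continuous in $v$, $t$ and its last argument, and is $\Delta$-Lipschitz in the last argument. On $[0,bT]$ it satisfies $w_v=f_v(t,u_v)$.

*Step 3: a time-invariant nonlinearity.* Divide $[0,T]$ into $m$ equal intervals with midpoints $t_1,\dots,t_m$, and put

$$\phi_v(s)=\kappa s+\sum_{i=1}^mf_v(t_i,s-4Li).$$

The summands have disjoint supports, so $\phi_v\in\Phi^1_k$. Let $u^*$ be smooth, $T$-periodic and equal to $4Li$ on the $i$th interval, apart from a set of total length at most $1/m$. Let $x^*$ be the periodic solution of $\dot x^*=Ax^*-\kappa Bu^*$, and put $r=u^*-Cx^*$. In the variable $z=x-x^*$, system (1) becomes

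$$\dot z=A_\kappa z-B\sum_if_v(t_i,Cz+u^*-4Li).$$

The sum is bounded and Lipschitz in $z$, uniformly in $m$. Evaluated along $x_v$, it converges to $w_v$ in $\mathcal L_1[0,bT]$ as $m\to\infty$, uniformly in $v$. By Gronwall's inequality, the solution $z_v$ starting at $x_0(0)$ converges uniformly to $x_v$.

For large $m$, the continuous map $v\mapsto z_v(bT)-z_v(0)$ is thus within $\varepsilon$ of the identity on $|v|\le\varepsilon$. By Brouwer's theorem it has a zero. The corresponding solution has period $bT$. By the separation in Step 2, its $b$ translates are distinct. ∎

### B. The critical damping

Consider

$$\ddot u+c\dot u+\alpha^2u+\phi(u)=r_1(t),\qquad\phi\in\Phi^d_k,\quad k=\beta^2-\alpha^2,\tag{8}$$

where $c>0$ and $0<\alpha<\beta$. This is (1) with $G=1/(s^2+cs+\alpha^2)$ and $r_1=\ddot r+c\dot r+\alpha^2r$. Define

$$\Gamma=\max\left\{\frac{\min(\omega-\alpha,\beta-\omega)}b\ :\ \omega=\frac ab\Omega\in(\alpha,\beta),\ a,b\in\mathbb Z^+\text{ coprime}\right\}.$$

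**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds whenever $(\alpha,\beta)$ contains no multiple of $\pi/T$.*

*(a) If $c\ge C_0\Gamma$, there is a suitable Altshuller multiplier with at most four shifts. Hence (8) is entrained for all $d$, all $\phi\in\Phi_k^d$ and all continuous $T$-periodic $r_1$.*

*(b) If $c\le\Gamma/C_0$, then some scalar $\phi\in\Phi_k^1$ and some smooth $T$-periodic $r_1$ give a subharmonic. Its order is a denominator $b$ attaining $\Gamma$.*

*Proof.* (b) At a maximizing frequency we have $b\ge3$. In the notation of Lemma 4, $\kappa=\omega^2-\alpha^2$, $|\eta|=c\omega$ and $\Delta\ge\omega b\Gamma$. Also $G_\kappa=1/(s^2+cs+\omega^2)$, so the supremum in (7) is at most $1/(b\omega)^2$. Since $\Gamma\le\omega$, both inequalities in (7) hold when $c\le c_0\Gamma$.

(a) Rescale time so that $\Omega=1$. Put

$$Q(\omega)=(\omega-\alpha)(\beta-\omega),\qquad\Psi=\frac Q{(\beta-\alpha)\Gamma},\qquad H=\max\Psi=\frac{\beta-\alpha}{4\Gamma}.$$

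Then $\Psi(a/b)\le b$ for every fraction, and $\Psi(a/b)\le0$ if $b\le2$.

Let $H_0\ge2$ be an absolute constant, chosen below. If $H\le H_0$ and $C_0>4H_0$, then $c>\beta-\alpha$ and $M=1$ is suitable. So assume $H>H_0$.

*Reduction.* If $M=R+jS$, the quantity $k|\alpha^2-\omega^2+jc\omega|^2\operatorname{Re}\{M(1/k+G)\}$ equals

$$R(Q^2+c^2\omega^2)+\omega(\alpha+\beta)\big[c(\beta-\alpha)S-2QR\big].\tag{9}$$

We shall construct sums with at most two terms,

$$R=1+\sum h_n(1-\cos2\pi n\omega),\qquad S_0=\sum s_n\sin2\pi n\omega,$$

such that $S_0\ge\Psi R$ on $\mathbb R$ and $|s_n|\le C_1h_n$, with $C_1$ absolute.

Given these, put $S=(2\Gamma/c)S_0$. If $c\ge2C_1\Gamma$, then $M\in\mathcal A_T$, with coefficients $(h_n\pm2\Gamma s_n/c)/2$ at the shifts $\pm nT$. The bracket in (9) is nonnegative, so (9) is positive for $\omega\ge0$. Since $R\ge1$ and $G$ is strictly proper, $M$ is suitable.

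*Choice of shifts.* Let $\omega_0=(\alpha+\beta)/2$. Dirichlet's theorem gives coprime $a,b$ with $1\le b\le H/2$ such that $x_0=b\omega_0-a$ satisfies $|x_0|\le2/H$. In particular $b|x_0|\le1$. Since $\Psi(a/b)\le H/2$, we have $x_0\ne0$.

Put $X=b\omega-a$ and $z=X/x_0$. From here on we regard all functions as functions of $z$. Then $\Psi=H-K(z-1)^2$ with $K\ge H/2$. If $K>H$, replace $K$ by $H$; this only increases $\Psi$. Thus

$$H/2\le K\le H,\qquad0\le\Psi(0)\le b,\qquad\Psi(0)=0\ \text{ if }b\le2.$$

If $b\ge3$, choose an integer $n$ with $|n|\le b$ and $na\equiv1\pmod b$. Put $Y=(1+nX)/b$, which differs from $n\omega$ by an integer. For $0<\varepsilon\le1$ define

$$R=1+\varepsilon x_0^{-2}\sin^2\pi X+\varepsilon b^2\sin^2\pi Y,\qquad S_0=s\sin2\pi X+s'\sin2\pi Y.$$

The terms in $Y$ are omitted if $b\le2$. All implied constants below are absolute. On $|z|\le3$, the function $R-1$ and its first two derivatives are $O(\varepsilon)$.

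Choose $s'$ and then $s$ so that $S_0-\Psi R$ and its derivative vanish at $z=0$. This gives

$$s'=\frac{\Psi(0)R(0)}{\sin(2\pi/b)}=O(b^2),\qquad s=O(H/|x_0|+b^2)=O(x_0^{-2}).$$

So we may take $C_1=O(1/\varepsilon)$, and $S_0''=O(1)$ on all of $\mathbb R$.

*Verification.* On $|z|\le3$ we have $(S_0-\Psi R)''\ge H-O(\varepsilon H)-O(1)$. For small $\varepsilon$ and large $H_0$ this is positive, and hence $S_0\ge\Psi R$ there. On $|z|\ge3$ we have $\Psi<0$, so $\Psi R\le\Psi$. Taylor's theorem at $0$ then gives

$$S_0-\Psi R\ge S_0-\Psi\ge\tfrac12(H-O(1))z^2-O(\varepsilon H)|z|\ge0.$$

Both $\varepsilon$ and $H_0$ can be chosen as absolute constants. ∎

**Remark 3.** Damping thresholds for individual resonances of a fixed smooth oscillator have been calculated by perturbation methods; see [3]. Theorem 3 concerns the whole slope class, and part (a) excludes every kind of non-entrained motion, at every amplitude.

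## V. Lightly damped plants

Let

$$G(s)=\sum_{i=1}^n\frac{2\gamma_i\omega_i}{(s+\zeta c_i)^2+\omega_i^2},\qquad\gamma_i\in\mathbb R\setminus\{0\},\quad c_i>0,\quad\omega_i>0.\tag{10}$$

All parameters except $\zeta$ are fixed, and implied constants may depend on them.

**Theorem 4.** *Fix $T$ and suppose $\theta=(\omega_1,\dots,\omega_n)/\Omega$ is typical. As $\zeta\to0$, the following hold for the plant (10).*

*(a) The margin $k_{\mathcal A}(T)$, and $k_d(T)$ for every $d\ge2n+2$, equal $\zeta^{\frac{n+1}{n+2}+o(1)}$.*

*(b) If $n\le2$ then $k_1(T)=\zeta^{\frac23+o(1)}$. If $n\ge3$ then*

$$\zeta^{\frac{2n+2}{2n+5}+o(1)}\le k_1(T)\le\zeta^{\frac23+o(1)}.$$

*(c) The margin over all periods, $\inf_{T'>0}k_1(T')$, lies between two positive multiples of $\zeta$.*

In particular $k_1(T)/k_{\mathcal A}(T)$ grows at least as a power of $1/\zeta$ for every $n\ge2$.

The proof occupies the rest of this section. Put $\sigma_i=\operatorname{sign}\gamma_i$. Let $\omega\ge0$, let $\omega_i$ be the nearest modal frequency and put $x=\omega-\omega_i$. Partial fractions give, uniformly in $\omega$,

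$$G(j\omega)=-\frac{\gamma_i}{x-j\zeta c_i}+O(1).\tag{11}$$

### A. A multiplier with one long delay

Let $k=\zeta^\mu$ with $\frac{n+1}{n+2}<\mu<1$. Put $\delta=\varepsilon_0\zeta/k$, where $\varepsilon_0>0$ is a small constant. By (D1) and Lemma 2, there is a positive integer $N=O(\delta^{-n-\varepsilon})$ with

$$\sigma_i\omega_iNT\in[\delta,2\delta]\pmod{2\pi}\quad\text{for all }i.$$

For small $\varepsilon$, the condition on $\mu$ gives $Nk/\delta\to0$.

Take $M=\delta^2+1-e^{-j\omega NT}$ and put $m=\operatorname{Im}M/\operatorname{Re}M$. Then $|m|\le1/\delta$, and (11) gives

$$\frac{\operatorname{Re}\{M(1+kG)\}}{\operatorname{Re}M}=1-\frac{k\gamma_i(x-m\zeta c_i)}{x^2+\zeta^2c_i^2}+o(1).$$

If $|x|\ge\delta/(2NT)$, then $|x|/k\to\infty$. Since $|m|\zeta\le k/\varepsilon_0$, the subtracted term is $o(1)$.

Otherwise $\sigma_i\omega NT\in[\delta/2,5\delta/2]$ modulo $2\pi$, so $\sigma_im\ge1/(9\delta)$ for small $\delta$. The subtracted term is then at most

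$$\sup_{t>0}\frac{k|\gamma_i|}{t^2}\Big(t-\frac{c_ik}{9\varepsilon_0}\Big)=\frac{9\varepsilon_0|\gamma_i|}{4c_i}\le\frac12.$$

Thus $M$ is suitable. With Lemma 1 this proves the lower bounds in (a), and the lower bound in (b) for $n=1$.

### B. Upper bounds

Let $k=\zeta^\mu$ with $\frac12<\mu<\frac{n+1}{n+2}$. Put $\delta=k^{n/(n+1)}$ and $L=\delta^{-1/n-\varepsilon}$, so that $kL/\delta\to\infty$. By (D3) and Lemma 2, there are integers $l_i\in[L,2L]$ with

$$\sum\sigma_il_i\omega_i\in\Omega\mathbb Z-kL\Big(\sum|\gamma_i|\Big)\big[\tfrac12,\tfrac34\big].$$

Hence, for some $\tau\in[\frac14,\frac34]$, the frequencies $\xi_i=\sigma_i(\omega_i+\tau k\gamma_i)$ satisfy $\sum l_i\xi_i\in\Omega\mathbb Z$. For small $k$ none of them lies in $\Omega\mathbb Z$. By (11),

$$kP(\xi_i)=\frac1\tau-1+\frac{j\zeta c_i}{k|\gamma_i|\tau^2}+O\Big(k+\frac{\zeta^2}{k^2}\Big).$$

The error is $o(\zeta/k)$, so the phases $\delta_i$ are positive and $O(\zeta/k)$. For small $\varepsilon$ we have $L\zeta/k\to0$. Theorem 2 gives $k_{2n+2}(T)\le k$, which completes (a).

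For the upper bound in (b), take $\frac12<\mu<\frac23$ and make the same selection for the first mode alone, using (D1). It gives $\omega=\omega_1+\tau k\gamma_1=a\Omega/b$, in lowest terms, with $b\zeta/k\to0$. Since $\theta_1$ is irrational, $b\to\infty$. By (11),

$$-1/G(j\omega)=\tau k-j\zeta c_1/\gamma_1+O(k^2).\tag{12}$$

So $\Delta\ge k/5$ and $\eta=O(\zeta)$ in Lemma 4. The frequencies in (7) lie far beyond all the modes, where $G_\kappa$ is bounded. Thus (7) holds, and $k_1(T)\le k$.

For (c), the lower bound follows from $M=1$ and $|G|=O(1/\zeta)$. For the upper bound fix $b\ge2$ with $(2b-1)\omega_1>2\max\omega_i$. Take $k=K\zeta$, $\omega=\omega_1+k\gamma_1/2$ and $T'=2\pi/(b\omega)$. By (12), Lemma 4 applies if the constant $K$ is large and $\zeta$ is small.

### C. Scalar entrainment beyond the multiplier margin

It remains to prove the lower bound in (b) for $n\ge2$. No Altshuller multiplier reaches these slopes. Instead we split the nonlinearity into dyadic scales and average each scale over its own time horizon. Comparing an integral along a moving curve with integrals at frozen points is familiar from averaging theory; c.f. [5].

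Put $\nu=3/(2n+2)$. For $Z\in\mathbb C^n$ and $\psi\in(\mathbb R/2\pi\mathbb Z)^n$ define

$$u(\psi,Z)=\sum\operatorname{Re}(Z_ie^{j\psi_i}),\qquad v(\psi,Z)=\sum\gamma_i\operatorname{Im}(Z_ie^{j\psi_i}).$$

We use the following bounds for Bessel functions of integer order [12], [14]:

$$|J_l(x)|\le\min\left(1,\ \frac{|x/2|^{|l|}}{|l|!},\ |x|^{-1/3},\ |x^2-\mu_l|^{-1/4}\right),\qquad\mu_l=\max(l^2-\tfrac14,0).\tag{13}$$

**Lemma 5.** *Let $n\ge2$, let $\theta$ be typical and fix $K>0$. Let $f(t,u)$ be continuous, $T$-periodic in $t$ and $1$-Lipschitz in $u\in\mathbb R$, with $f(t,0)=0$. Let $Z:[0,1/k]\to\mathbb C^n$ be $C^1$ with $|Z|\le K$ and $|\dot Z|\le Kk$. Evaluate $u$ and $v$ at $(\Omega\theta t,Z(t))$. Then, uniformly in $f$ and $Z$ as $k\to0$,*

$$\left|\int_0^{1/k}f(t,u)\,v\,dt\right|\le k^{\nu-1-o(1)}.$$

*Proof.* Fix a small $\varepsilon>0$. Write $X\lesssim Y$ if $X\le k^{-O(\varepsilon)}Y$ for all small $k$, where the constant in the exponent depends only on $n$.

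*Step 1: dyadic pieces.* Multiply $f$ by a fixed smooth cutoff in $u$, equal to one on the range of $u$. The result is uniformly Lipschitz and uniformly bounded in $H^1(\mathbb R)$. Take its smooth Littlewood–Paley decomposition in $u$, namely $f=\sum f_\lambda$ over $\lambda=1,2,4,\dots$. The Fourier transform $\hat f_\lambda(t,\cdot)$ is supported in $I_\lambda=\{\lambda/2\le|\xi|\le2\lambda\}$, or in $I_1=[-2,2]$, and

$$\|f_\lambda(t,\cdot)\|_{\mathcal L_\infty}+\|\hat f_\lambda(t,\cdot)\|_{\mathcal L_2}=O(1/\lambda).$$

The pieces with $\lambda>k^{-\nu}$ contribute $O(k^{\nu-1})$ in total. So fix $\lambda\le k^{-\nu}$ and put $\tau=1/(k\lambda)$. For constant $Z$ with $|Z|\le K$ define

$$\Xi(t,\psi,Z)=f_\lambda(t,u(\psi,Z))\,v(\psi,Z),\qquad \mathcal I(s,s';Z)=\int_s^{s'}\Xi(t,\Omega\theta t,Z)\,dt.$$

We claim that for $0\le s'-s\le\tau$,

$$|\mathcal I|+\lambda^{-1}|\nabla_Z\mathcal I|\lesssim\mathcal B:=\lambda^{(n-2)/6}\left(\frac{\tau+\lambda^{n-1}}\lambda\right)^{1/2}.\tag{14}$$

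*Step 2: Fourier coefficients.* Conjugating every $Z_ie^{j\psi_i}$ preserves $u$ and reverses $v$. So $\Xi$ has mean zero in $\psi$ for every $Z$, and hence so does $\nabla_Z\Xi$.

Both $\Xi$ and the components of $\lambda^{-1}\nabla_Z\Xi$ are finite sums, with bounded coefficients, of terms

$$F(t,u(\psi,Z))\,e^{jm\cdot\psi},\qquad|m|\le2,$$

where $F$ is $f_\lambda$ or $\lambda^{-1}\partial_uf_\lambda$. In each case $\|\hat F(t,\cdot)\|_{\mathcal L_2}=O(1/\lambda)$. It suffices to bound the integral of one such term with its mean in $\psi$ removed.

By the Jacobi–Anger expansion,

$$e^{j\xi u(\psi,Z)}e^{jm\cdot\psi}=\sum_lb_l(\xi)e^{jl\cdot\psi},\qquad|b_l(\xi)|=\prod_i\big|J_{l_i-m_i}(\xi|Z_i|)\big|.$$

Put $L_i=1+\lambda|Z_i|$ and $V=\prod L_i$. By the factorial bound in (13), the indices outside the box $|l_i|\le k^{-\varepsilon}L_i$ contribute less than any power of $k$. All sums below are over nonzero $l$ in this box.

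The first and last bounds in (13) give $\int_{I_\lambda}J_l(\xi|Z_i|)^4\,d\xi\lesssim\lambda L_i^{-2}$ for every integer order $l$. Use this with Cauchy–Schwarz for $i=1,2$, and use the first and third bounds for $i\ge3$. We obtain

$$\int_{I_\lambda}|b_l|^2d\xi\lesssim\frac\lambda{L_1L_2}\prod_{i\ge3}L_i^{-2/3}\lesssim\frac{\lambda^{1+(n-2)/3}}V.\tag{15}$$

*Step 3: small divisors.* An incomplete period contributes $O(1)$, and $\mathcal B\ge1$. So suppose $s'-s=NT$ with $N$ an integer. By periodicity of $F$, the integral to be estimated is

$$\frac1{2\pi}\int_s^{s+T}\!\!\int_{I_\lambda}\hat F(t,\xi)\sum_lb_l(\xi)D_l\,e^{j\Omega(l\cdot\theta)t}\,d\xi\,dt,\tag{16}$$

where $D_l=\sum_{i=0}^{N-1}e^{2\pi ji\,l\cdot\theta}$ satisfies $|D_l|\le\min(N,1/\|l\cdot\theta\|)$.

Let $\mathcal C_p$ be the class of indices with $l\cdot\theta\in[p-\frac12,p+\frac12)$, for $p\in\mathbb Z$. Apply Cauchy–Schwarz to (16). Then majorize the indicator of $[s,s+T]$ by a multiple of a Fejér kernel with spectrum in $[-\Omega,\Omega]$. Only indices in equal or adjacent classes interact. By (15), the squared modulus of (16) is

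$$\lesssim\frac{\lambda^{-1+(n-2)/3}}V\sum_p\Big(\sum_{l\in\mathcal C_p}|D_l|\Big)^2.\tag{17}$$

By (D1), the points $l\cdot\theta$, together with $0$, are separated modulo one by $\gtrsim1/V$. Hence

$$\sum_l|D_l|^2\lesssim\sum_{i\ge1}\min(N,V/i)^2\le2NV.$$

Put $L_*=\max L_i$ and $U=V/L_*=O(\lambda^{n-1})$. By (D2), the same points are separated *on the real line* by $\gtrsim1/U$. Setting aside the point nearest to $p$ and summing a harmonic series gives

$$\sum_{l\in\mathcal C_p}|D_l|\lesssim\max_{l\in\mathcal C_p}|D_l|+U.$$

There are $\lesssim L_*$ nonempty classes. So the sum over $p$ in (17) is

$$\lesssim NV+L_*U^2=V(N+U)\lesssim V(\tau+\lambda^{n-1}).$$

This proves (14).

*Step 4: moving amplitudes.* Divide $[0,1/k]$ into $\lambda$ intervals of length $\tau$. On each interval $[s,s']$, the chain rule gives

$$\int_s^{s'}\Xi(t,\Omega\theta t,Z(t))\,dt=\mathcal I(s,s';Z(s'))-\int_s^{s'}\nabla_Z\mathcal I(s,t;Z(t))\cdot\dot Z\,dt.$$

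By (14) its modulus is $\lesssim\mathcal B(1+\lambda k\tau)=2\mathcal B$. The total contribution of $f_\lambda$ is therefore

$$\lesssim\lambda\mathcal B=\lambda^{(n-2)/6}(k^{-1}+\lambda^n)^{1/2}\lesssim k^{-\nu(2n-1)/3}=k^{\nu-1}.$$

Here we used $\lambda\le k^{-\nu}$ and $n\nu\ge1$. There are $O(\log(1/k))$ values of $\lambda$, and $\varepsilon$ is arbitrary. ∎

*Completion of the proof of Theorem 4.* Let $k=\zeta^\mu$ with

$$\frac{2n+2}{2n+5}=\frac1{1+\nu}<\mu<1,$$

and let $\phi\in\Phi_k^1$. No $\theta_i$ is an integer, so $G$ is bounded on $j\Omega\mathbb Z$ uniformly in $\zeta$. For small $\zeta$, the map $u\mapsto r-G\phi(u)$ is therefore a contraction on square-integrable $T$-periodic signals. Let $u^*$ be its fixed point, and put $kf(t,u)=\phi(u^*(t)+u)-\phi(u^*(t))$.

In modal coordinates, the deviation from the periodic solution obeys

$$\dot z_i=(j\omega_i-\zeta c_i)z_i+2j\gamma_ikf(t,u),\qquad u=\sum\operatorname{Re}z_i.$$

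With $E=\sum|z_i|^2$ and $v=\sum\gamma_i\operatorname{Im}z_i$, we find

$$\dot E=-2\zeta\sum c_i|z_i|^2+4kf(t,u)v.$$

The hypotheses on $f$ in Lemma 5 are invariant under time translation and under $f(t,u)\mapsto f(t,\rho u)/\rho$. For a nonzero solution we may thus take any interval of length $1/k$ to be $[0,1/k]$, with $E(0)=1$.

Since $\zeta\le k$, Gronwall's inequality bounds $E$ above and below on this interval by positive constants. So $Z_i=z_ie^{-j\omega_it}$ satisfies the hypotheses of Lemma 5. For a constant $c'>0$ we obtain

$$E(1/k)\le1-c'\zeta/k+k^{\nu-o(1)}.$$

Now $\zeta/k=k^{1/\mu-1}$ and $1/\mu-1<\nu$. For small $\zeta$, the energy therefore contracts by a fixed factor on every such interval, and the deviation tends to zero. Since $(2n+2)/(2n+5)=2/3$ when $n=2$, this completes (b). ∎

## VI. The example of Fromion and Safonov

The plant of [6], with its gain as a parameter, is

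$$G(s)=\frac g{(s^2+0.1s+1)(s+100)}.$$

Take $k=1$ and $T=\pi$. In [8] a phase limitation at $1.2$ rad/s is used to exclude Altshuller multipliers for $g$ above approximately $73.37$.

At that frequency,

$$P(1.2)=-1+\frac g{44.144-11.472j}.$$

Its phase lies in $(0,\pi/5)$ precisely when $g$ exceeds the same value. Since $5\times1.2=3\Omega$, Theorem 2 applies with $p=1$ and $l_1=5$. For every such gain, four copies of the plant, coupled by a suitable saturation and driven by a suitable sine wave of period $\pi$, have a subharmonic of order five.

## VII. Conclusion

We have shown that the Altshuller multipliers give the exact entrainment margin of a stable, strictly proper rational plant when the dimension of the gradient nonlinearity is unrestricted. Any better test must use that dimension, or other information about the nonlinearity or the input. For a non-resonant second-order oscillator, even knowing that the nonlinearity is scalar reduces the required damping by at most an absolute factor. For two or more lightly damped modes at typical frequencies, it increases the admissible slope by an unbounded factor.

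We have not determined the scalar exponent for three or more modes. The main loss is in (17), where the terms of each class $\mathcal C_p$ are added without cancellation. This suggests the following.

**Conjecture 1.** *For every $n$ and almost every choice of the parameters in (10), $k_1(T)=\zeta^{2/3+o(1)}$.*

The best constant in Theorem 3, and the exponents for $1<d<2n+2$ when $n\ge2$, also remain open.

## References

[1] J. M. Alonso and R. Ortega, "Global asymptotic stability of a forced Newtonian system with dissipation," *J. Math. Anal. Appl.*, vol. 196, pp. 965–986, 1995.

[2] D. A. Altshuller, "Delay-integral-quadratic constraints and stability multipliers for systems with MIMO nonlinearities," *IEEE Trans. Autom. Control*, vol. 56, pp. 738–747, 2011.

[3] M. Bartuccelli, J. Deane and G. Gentile, "Attractiveness of periodic orbits in parametrically forced systems with time-increasing friction," arXiv:1207.4319, 2012.

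[4] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[5] R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," *Stochastic Process. Appl.*, vol. 126, pp. 2323–2366, 2016.

[6] V. Fromion and M. G. Safonov, "Popov-Zames-Falb multipliers and continuity of the input/output map," in *6th IFAC Symposium on Nonlinear Control Systems*, 2004.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[8] W. P. Heath, S. Das and J. Carrasco, "Multipliers for forced Lurye systems with slope-restricted nonlinearities," arXiv:2512.24453, 2025.

[9] W. P. Heath, J. Carrasco and J. Zhang, "Phase limitations of multipliers at harmonics," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

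[11] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, vol. 69, pp. 4851–4858, 2024.

[12] I. Krasikov, "Approximations for the Bessel and Airy functions with an explicit error term," *LMS J. Comput. Math.*, vol. 17, pp. 209–225, 2014.

[13] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Autom. Control*, vol. 47, pp. 173–177, 2002.

[14] L. J. Landau, "Bessel functions: monotonicity and bounds," *J. London Math. Soc.*, vol. 61, pp. 197–215, 2000.

[15] A. C. Lazer and P. J. McKenna, "On the existence of stable periodic solutions of differential equations of Duffing type," *Proc. Amer. Math. Soc.*, vol. 110, pp. 125–133, 1990.

[16] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, pp. 819–830, 1997.

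[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] R. Ortega, "The first interval of stability of a periodic equation of Duffing type," *Proc. Amer. Math. Soc.*, vol. 115, pp. 1061–1067, 1992.

[19] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, vol. 5, pp. 1291–1296, 2021.

[20] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[21] J. Zhang, J. Carrasco and W. P. Heath, "Duality bounds for discrete-time Zames–Falb multipliers," *IEEE Trans. Autom. Control*, vol. 67, pp. 3521–3528, 2022.
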